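# Which Inputs Reveal an Attention Network?

Claude

*Autonomous unpublished manuscript*

### Learning Deep Multi-Head Attention under Every Continuous Distribution

## Abstract

The best known guarantee for learning softmax attention from random examples covers one layer, assumes uniform sign or Gaussian inputs, and takes time $(dn)^{O(H^3)}$ for $H$ heads, token dimension $d$ and length $n$. Its authors asked whether polynomial time is possible and whether networks of bounded depth can be learned. We answer both questions for causal attention-only networks with generic weights, under **every input distribution that has a density**. The tool is Ghodsi's interaction rank. The heads confine a network to a small space of operators, and this forces polynomial identities between inputs and outputs that hold whatever the attention weights are.

We prove three results. First, an **Any-Depth Theorem**: if the head dimensions sum to at most $d$, the network is recovered exactly from $O(d^2)$ examples in $\mathrm{poly}(d)$ operations, for any number of layers and heads. Second, a **Standard-Width Theorem**: with the usual head dimension $d/H$ and large $d$, a network of depth $L$ is recovered exactly in $d^{O((H+1)^L)}$ operations. Both extend to unmasked attention, with the exponent multiplied by $n$. Third, a **Stability Theorem**: at fixed depth, the first algorithm tolerates Gaussian label noise on arbitrary smoothed inputs, at a cost polynomial in an explicit condition number.

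## 1 Introduction: Learning Attention without a Model of the Data

A learner observes sequences $X$ and the outputs $Y$ of an unknown attention network. It cannot choose the inputs, and it sees no hidden states or attention weights. Can it find the network efficiently?

Chen and Li [2] began the study of this problem with an algorithm for one layer. They asked for natural conditions that allow polynomial time. They also asked about transformers of bounded depth, and whether randomly generated parameters would help. Depth is a particular obstacle for arguments that rely on the input law: even if the first layer receives Gaussian tokens, the second does not.

Our route starts from a result about expressivity. Ghodsi [1] writes a sequence model as $y_i=\sum_j\mathcal W_{ij}(X)x_j$ and calls the dimension of the span of the operators $\mathcal W_{ij}$ its *interaction rank*. In an $H$-head layer this rank is at most $H$, however the scalar attention weights are produced. He deduces that attention with too few heads cannot represent certain state space models.

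A restriction that holds for all attention weights is also an equation that every training example satisfies. Such equations can be found by linear algebra, and they do not depend on the input distribution. We show that differentiating them at the identity map returns the span of the value matrices of all layers at once. The individual heads, their order and their attention weights follow from this span. The softmax is inverted only in the last step, where it gives a linear system.

## 2 Related Work: Passive Learning and Algebraic Identities

**Learning from Random Examples.** Chen and Li [2] learn a non-degenerate unmasked layer on uniform sign inputs in time $(dn)^{O(H^3)}$, and note that their method extends to Gaussian inputs. They also prove a $d^{\Omega(H)}$ statistical query lower bound for worst-case weights, already with two tokens. Yau et al. [3] learn one layer under any distribution when the softmax is removed. Troiani et al. [4] derive high-dimensional asymptotics for a restricted deep attention model on Gaussian data. We know of no published polynomial-time guarantee for multi-head softmax attention under general input distributions, at any depth.

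**Queries and Identifiability.** Bhattamishra et al. [5] recover one head from chosen queries, using the fact that softmax on two tokens is an invertible sigmoid. Our last step uses the same fact. Kim and Kim [6] treat several heads by rational interpolation, and Zhang et al. [7] separate orthogonal heads through the commutant of queried Hessians. These methods need only scalar outputs, but they design their inputs and handle one attention layer. Identifiability of deep single-head networks is studied in [8, 9].

**Algebraic Methods.** Fitting vanishing polynomials and differentiating them is the method of generalized PCA [10]. Input–output identities also underlie Patarin's linearization attack [11] and the algorithm of Ge et al. [12] for two-layer ReLU networks with symmetric inputs. The expansion of a deep attention network into paths comes from [13, 14]. We also use Jennrich's diagonalization (see [15]) and the convex matching loss of [16]. Our contribution is to identify the relations of a deep attention network and to prove that they determine its weights efficiently.

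## 3 The Relaxation Framework

### 3.1 Networks and Examples

**Definition 3.1 (Attention Network).** There are $L$ layers of $H$ heads, and $m=LH$. Head $a\in[m]$ lies in layer $\ell(a)$ and has weights $Q_a,K_a,V_a\in\mathbb R^{r\times d}$ and $O_a\in\mathbb R^{d\times r}$. Put $\Theta_a=Q_a^\top K_a$ and $W_a=O_aV_a$. On input $X^0=X=[x_1,\dots,x_n]$, with $n\ge2$, the network computes

$$
X^l=X^{l-1}+\sum_{\ell(a)=l}W_aX^{l-1}A_a^\top,\qquad (A_a)_{ij}=\operatorname{softmax}_j\big((x_i^{l-1})^\top\Theta_ax_j^{l-1}\big),
\tag{1}
$$

and outputs $Y=X^L$. The softmax ranges over $j\le i$ in a *causal* network and over all $j$ in an *unmasked* one.

In a causal network the first two outputs depend only on the first two inputs, and our learner discards the other positions. Set
$$\nu=2\ \text{(causal)},\qquad \nu=n\ \text{(unmasked)},\qquad k=\nu-1 .$$
From now on $X$ and $Y$ have $\nu$ columns.

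The learner knows the architecture and receives independent examples $(X,Y)$. The law of $X$ is unknown and only needs a density on $\mathbb R^{d\times\nu}$. Its tokens may be dependent, and it need not have full support or finite moments.

To *recover* the network is to output every triple $(\ell(a),W_a,\Theta_a)$, up to relabeling the heads. These determine the network on all inputs of all lengths. As in [6, 7], exact results use a real-number model. Arithmetic, comparisons, logarithms, eigendecompositions and Gaussian draws are primitive operations.

### 3.2 Forgetting the Softmax

Let $\Delta\in\mathbb R^{\nu\times k}$ have columns $e_{j+1}-e_1$. Define the token differences
$$U^l=X^l\Delta,\qquad U=U^0=[u_1,\dots,u_k],\qquad Z=U^L .$$
The rows of $A_a$ sum to one. Hence $A_a^\top\Delta=\Delta B_a$, where $(B_a)_{ji}=(A_a)_{i+1,j+1}-(A_a)_{1,j+1}$, and

$$
U^l=U^{l-1}+\sum_{\ell(a)=l}W_aU^{l-1}B_a .
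\tag{2}
$$

In the causal case $B_a$ is the scalar $\beta_a=(A_a)_{22}$.

**Definition 3.2 (Relaxed Network and Relations).** The *relaxed network* is the polynomial map $Z(U,B)$ obtained from (2) by treating the $B_a\in\mathbb R^{k\times k}$ as free variables. A *relation* is a polynomial $f(U,Z)$ with $f(U,Z(U,B))\equiv0$. Let $\mathcal I_D$ be the space of relations of degree at most $D$, and define

$$
\mathcal T_D=\Big\{M\in\mathbb R^{d\times d}:\ \tfrac{d}{dt}f(U,U+tMU)\big|_{t=0}\equiv0\ \text{ for all } f\in\mathcal I_D\Big\}.
\tag{3}
$$

Given $\mathcal I_D$, comparing coefficients in (3) yields a linear system for $\mathcal T_D$. Setting $B_a=tI$ and all other $B_b=0$ shows that every $W_a$ lies in $\mathcal T_D$.

### 3.3 Paths and the Two Regimes

For a word $\omega=a_p\cdots a_1$ in the heads, write $W_\omega=W_{a_p}\cdots W_{a_1}$. A *path* is a word with $\ell(a_p)>\dots>\ell(a_1)$. Including the empty word, there are $\rho=(H+1)^L$ paths. Expanding (1) and (2) gives

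$$
Y=\sum_{\pi}W_\pi XA_\pi^\top,\qquad Z(U,B)=\sum_\pi W_\pi UB_\pi ,
\tag{4}
$$

where $A_\pi=A_{a_p}\cdots A_{a_1}$ and $B_\pi=B_{a_1}\cdots B_{a_p}$. All effective operators thus lie in $\mathcal W=\operatorname{span}\{W_\pi\}$, so the interaction rank is at most $\rho$.

We treat two regimes.

- **Wide regime:** $mr\le d$ and $r\ge\nu$. This includes a single layer with the usual head dimension $d/H$. For $L>1$ the heads write to independent subspaces, as in the disentangled transformer of [17], but here the subspaces are unknown.
- **Standard regime:** $Hr\le d$ and $r\ge\nu(\rho+m^2)$. For fixed $H$, $L$ and $\nu$, this includes $r=d/H$ for all large $d$. Every layer may then write to the whole residual stream.

| Result | Access | Input law | Network | Time |
|---|---|---|---|---|
| [2] | examples | uniform signs | one unmasked layer | $(dn)^{O(H^3)}$ |
| [3] | examples | any | one layer, no softmax | polynomial |
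| [6] | queries | chosen | one attention layer | polynomial |
| Theorem 4.5 | examples | any density | causal, wide, any depth | $\mathrm{poly}(d)$ |
| Theorem 4.6 | examples | any density | causal, standard, depth $L$ | $d^{O((H+1)^L)}$ |

*Table 1: Learning guarantees for attention. The rows make different assumptions on the weights; see Section 7.*

## 4 Theoretical Analysis: Exact Recovery

### 4.1 From Examples to Relations

We repeatedly use the fact that a nonzero real-analytic function on a Euclidean space vanishes only on a null set. Let $O=[O_1,\dots,O_m]$, and let $V$ stack the $V_a$ vertically. Let $\Omega$ consist of all paths and all words of length two.

**Lemma 4.1 (Generic Weights).** *In either regime, all weights outside a null set have the following properties.*

- **(G1)** *The entries of $U,B_1,\dots,B_m$ are algebraically independent functions of $X$.*
- **(G2)** *For $0\le l<L$, the $d^2$ entries of $\phi^l=x_2^l(x_2^l-x_1^l)^\top$ are linearly independent functions of $X$. Each $V_aX^{\ell(a)-1}$ has rank $\nu$ for almost every $X$.*
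- **(G3)** *In the wide regime, $O$ and $V$ have rank $mr$, and $V_aO_b\neq0$ for $a\ne b$.*
- **(G4)** *In the standard regime, the blocks of $O$ and of $V$ belonging to any one layer have rank $Hr$. For almost every $X$, the vectors $W_\omega x_j$ with $\omega\in\Omega$ and $j\in[\nu]$ are linearly independent.*

*Proof.* Finitely many functions are linearly independent exactly when their evaluation determinant is nonzero at some choice of points. So each property is a countable conjunction of conditions, each certified by the nonvanishing of an analytic function of the weights. It suffices to give one choice of weights for each property.

For (G1), note that $m<d$. Take $O=0$ and $\Theta_a=e_ae_d^\top$, so that $X^l=X$. For every entry with $j\ge2$ that is not masked,
$$(A_a)_{ij}/(A_a)_{i1}=e^{s_{aij}},\qquad s_{aij}=(x_i)_a\,(x_j-x_1)_d .$$
The quadratic forms $s_{aij}$ are linearly independent. An algebraic relation among their exponentials over $\mathbb R(X)$ would therefore read $\sum_hp_h(X)e^{q_h(X)}=0$, with nonzero polynomials $p_h$ and distinct quadratic forms $q_h$. Choose $X$ so that all $p_h(X)\neq0$ and the values $q_h(X)$ are distinct. Along $tX$, as $t\to\infty$, one term dominates, which is a contradiction.

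These entries $(A_a)_{ij}$ are as numerous as the ratios and generate the same field. They are therefore algebraically independent over $\mathbb R(X)$ too. The entries of the $B_a$ are independent linear combinations of them, and those of $U$ are independent linear forms in $X$. This proves (G1).

For (G2), take $O=0$ and each $V_a$ of rank $r$. Property (G3) and the rank conditions in (G4) are nonempty conditions given the dimensions.

For the rest of (G4), index $\nu|\Omega|\le r$ basis vectors as $e_{\omega,j}$. Let $W_ae_{\omega,j}=e_{a\omega,j}$ when $a\omega\in\Omega$, and let $W_a$ kill all other basis vectors. Then $W_a$ has rank at most $r$. Since $\Omega$ is closed under deleting the first letter, $x_j=e_{\emptyset,j}$ gives $W_\omega x_j=e_{\omega,j}$. ∎

Call such weights *generic*. The exceptional set does not depend on the input distribution.

**Lemma 4.2 (Sampling).** *Let the weights be generic, $D\ge2$, and $N=\binom{2dk+D}{D}$. With probability one, a polynomial of degree at most $D$ vanishes on $N$ sampled pairs $(U,Z)$ if and only if it lies in $\mathcal I_D$. Also with probability one, the sampled matrices $\phi^l$ span $\mathbb R^{d\times d}$ for each $l<L$.*

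*Proof.* Consider any space of analytic functions of $X$ with dimension at most $N$. If a nonzero member vanishes on the examples seen so far, it is almost surely nonzero on the next one. Each example thus lowers the dimension of the vanishing subspace until that subspace is zero.

Apply this to the functions $X\mapsto f(U,Z)$ with $\deg f\le D$. By (G1), such a function is zero exactly when $f$ is a relation. For the second claim, apply it to the functions $\langle M,\phi^l\rangle$, using (G2) and $N\ge d^2$. ∎

**Lemma 4.3 (Proportionality).** *Let $E,F\in\mathbb R^{r\times d}$, with $E$ of rank $r\ge\nu$. If all $\nu\times\nu$ minors of $[EU,\,Fu_1]$ vanish identically in $U$, then $F\in\mathbb RE$. For $\nu=2$, if the coefficients of these minors are at most $t$ in absolute value, then $\operatorname{dist}(F,\mathbb RE)\le t\cdot\mathrm{poly}(d,\|E\|,\|E^+\|)$.*

*Proof.* Suppose $Eu_1$ and $Fu_1$ are independent. Since $E$ is onto and $r\ge\nu$, some $u_2,\dots,u_k$ then give rank $\nu$. So the hypothesis implies that $Eu$ and $Fu$ are always dependent, and it suffices to treat $\nu=2$.

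Change the variable $u$ so that $E=[I_r\ \ 0]$. This change and its inverse have norms polynomial in $\|E\|$ and $\|E^+\|$. In coordinates, the minors become $u^{(i)}(Fu)_j-u^{(j)}(Fu)_i$ for distinct $i,j\le r$. Their coefficients include every $F_{jp}$ with $p\ne j$ and every difference $F_{jj}-F_{ii}$. Both claims follow. ∎

**Lemma 4.4 (Splitting).** *Let $S$ be a set of heads whose stacked matrices $O_S$ and $V_S$ have rank $|S|r$. From $\operatorname{span}\{W_a:a\in S\}$ one can compute, with probability one, nonzero multiples $\hat W_a=c_aW_a$ and matrices $\Pi_a$ such that $\Pi_aW_b=\mathbf 1_{a=b}W_b$ for $a,b\in S$.*

*Proof.* Draw independent Gaussian elements $M=\sum c_aW_a$ and $M'=\sum c'_aW_a$ of the span. By the rank assumptions,
$$M(M')^+=O_S\operatorname{diag}\big((c_a/c_a')I_r\big)O_S^+ .$$
The ratios are almost surely nonzero and distinct. Let $\Pi_a$ be the spectral projector for $c_a/c'_a$, and let $\hat W_a=\Pi_aM$. ∎

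### 4.2 Recovery at Any Depth

The relaxed network can have degree $L+1$ and exponentially many paths. In the wide regime, relations of degree $\nu$ nevertheless suffice.

**Theorem 4.5 (Any-Depth Recovery).** *In the wide regime, there is an algorithm that recovers every generic network with probability one, under every input law with a density. It uses $\binom{2dk+\nu}{\nu}$ examples and $d^{O(\nu)}$ operations. For causal networks these bounds are $(d+1)(2d+1)$ examples and $\mathrm{poly}(d)$ operations, whatever $L$, $H$ and $n$ are.*

*Proof.* Compute $\mathcal I_\nu$ by Lemma 4.2, and then $\mathcal T_\nu$.

**Step 1: Exhibit relations.** Let $R=O^+$, with row blocks $R_a$. Define the linear functions of $(U,Z)$

$$
w_a=R_a(Z-U),\qquad v_a=V_a\Big(U+\sum_{\ell(b)<\ell(a)}O_bw_b\Big).
\tag{5}
$$

On the relaxed network, $Z-U=\sum_aO_aV_aU^{\ell(a)-1}B_a$. It follows that $w_a=V_aU^{\ell(a)-1}B_a$ and $v_a=V_aU^{\ell(a)-1}$, so $w_a=v_aB_a$. Hence $\mathcal I_\nu$ contains

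$$
\text{the entries of }(I-OR)(Z-U)\quad\text{and}\quad\text{the }\nu\times\nu\text{ minors of }[v_a,\ w_ae_1].
\tag{6}
$$

The algorithm does not need to know these particular relations. They are used only in the analysis.

**Step 2: Recover the span of the value matrices.** Let $M\in\mathcal T_\nu$. At $Z=U+tMU$ we have $w_a=tR_aMU$ and $v_a=V_aU+O(t)$. Differentiating (6) shows that $M=ORM$ and that the $\nu\times\nu$ minors of $[V_aU,\,R_aMu_1]$ vanish. By Lemma 4.3, $R_aM\in\mathbb RV_a$. Thus $M=\sum_aO_aR_aM$ is a combination of the $W_a$, and
$$\mathcal T_\nu=\operatorname{span}\{W_1,\dots,W_m\}.$$
Lemma 4.4 now gives $\hat W_a=c_aW_a$ and $\Pi_a=O_aR_a$.

**Step 3: Order the heads.** For $a\ne b$, put $G=(I+\hat W_a)(I+\hat W_b)$. We claim that

$$
\ell(a)>\ell(b)\iff f(U,GU)\equiv0\ \text{ for all }f\in\mathcal I_\nu .
\tag{7}
$$

If $\ell(a)>\ell(b)$, then $GU=Z(U,B)$ for $B_a=c_aI$, $B_b=c_bI$ and all other blocks zero. So every relation vanishes.

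Suppose instead that $\ell(a)\le\ell(b)$. At $Z=GU$, only $w_a$ and $w_b$ can be nonzero. Hence $v_a=V_aU$ and $w_a=c_a(V_a+c_bV_aO_bV_b)U$. If (6) vanished, Lemma 4.3 would give $V_aO_bV_b\in\mathbb RV_a$. Multiplying on the right by the $b$-th column block of $V^+$ would give $V_aO_b=0$, contrary to (G3).

This proves (7). The test determines every $\ell(a)$.

**Step 4: Read the attention weights.** On each example,

$$
\Pi_a(Y-X)=W_aX^{\ell(a)-1}A_a^\top,\qquad X^l=X+\sum_{\ell(a)\le l}\Pi_a(Y-X).
\tag{8}
$$

The hidden states are therefore known. By (G2) and (G3), $\hat W_aX^{\ell(a)-1}$ almost surely has full column rank, so the first identity determines $A_a/c_a$. Its rows sum to $1/c_a$. This gives $c_a$, $W_a$ and $A_a$.

**Step 5: Recover the score matrices.** Each example gives the linear equation

$$
\log\frac{(A_a)_{22}}{(A_a)_{21}}=\langle\Theta_a,\phi^{\ell(a)-1}\rangle .
\tag{9}
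$$

By Lemma 4.2 these equations determine $\Theta_a$. All steps are linear algebra in dimension $d^{O(\nu)}$. ∎

### 4.3 Recovery at Standard Width

When $mr>d$, the outputs of different layers overlap and (8) is unavailable. We use the interaction space $\mathcal W$ of the whole network instead. Its dimension controls the running time.

**Theorem 4.6 (Standard-Width Recovery).** *In the standard regime, there is an algorithm that recovers every generic network with probability one, under every input law with a density. It uses $d^{O(\nu\rho)}$ examples and operations, where $\rho=(H+1)^L$.*

*Proof.* Put $D=2\rho k$, and compute $\mathcal I_D$ by Lemma 4.2. Let $S(U)$ be the $d\times\rho k$ matrix with blocks $W_\pi U$. By (G4), it has full column rank for almost every $U$.

**Step 1: Recover the interaction space.** Compute the space of matrices $M$ such that $f(U,MU)\equiv0$ for every $f\in\mathcal I_D$ that is homogeneous of degree one in $Z$. We claim that this space is $\mathcal W$.

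For such an $f$, setting $B_a=t_aI$ in (4) gives
$$\sum_\pi\Big(\prod_{a\in\pi}t_a\Big)f(U,W_\pi U)\equiv0 .$$
The monomials in $t$ are distinct, so each $W_\pi$ lies in the computed space.

Conversely, let $M$ lie in that space. By (4), the minors of order $\rho k+1$ of $[S(U),\,Ze_1]$ are relations of the required form. Therefore
$$Mu_1\in\mathcal Wu_1+\dots+\mathcal Wu_k$$
whenever $S(U)$ has full column rank. For almost every $(x_1,\dots,x_\nu)$, the spaces $\mathcal Wx_j$ have dimension $\rho$ and their sum is direct. Apply the inclusion with one of $x_2,\dots,x_\nu$ omitted, and intersect over the omitted vector. This gives $Mx_1\in\mathcal Wx_1$.

So for almost every $x$ there is a unique $M_x\in\mathcal W$ with $Mx=M_xx$. By linearity,
$$(M_{x+x'}-M_x)x+(M_{x+x'}-M_{x'})x'=0 .$$
Directness gives $M_x=M_{x'}$ for almost every pair. Thus $M$ agrees almost everywhere with one element of $\mathcal W$, and so $M\in\mathcal W$.

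**Step 2: Isolate the paths of length one.** Choose a nonzero maximal minor $\mu(U)$ of $S(U)$. Cramer's rule gives $k\times k$ polynomial matrices $C_\pi(U,Z)$ of degree $\rho k$ such that
$$Z=\sum_\pi W_\pi UF_\pi\quad\Longrightarrow\quad C_\pi(U,Z)=\mu(U)F_\pi$$
for arbitrary matrices $F_\pi$. We have $B_\emptyset=I$ and $B_{a\pi}=B_\pi B_a$. Hence $\mathcal I_D$ contains the entries of

$$
C_\emptyset-\mu I,\qquad \mu\,C_{a\pi}-C_\pi C_a\quad(a\pi\text{ a path},\ \pi\ne\emptyset).
\tag{10}
$$

Let $M\in\mathcal T_D$. For a relation $f$ of degree one in $Z$ as in Step 1, the derivative in (3) is $f(U,MU)$. So $M=\sum_\pi\lambda_\pi W_\pi$. At $Z=U+tMU$, the matrices (10) equal
$$t\mu\lambda_\emptyset I,\qquad \mu^2(t\lambda_{a\pi}-t^2\lambda_\pi\lambda_a)I .$$
Their derivatives at zero vanish, so only paths of length one have nonzero coefficients. Thus $\mathcal T:=\mathcal T_D=\operatorname{span}\{W_1,\dots,W_m\}$.

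**Step 3: Separate the layers.** Let $\mathcal V_l=\operatorname{span}\{W_a:\ell(a)=l\}$. Compute the kernel $\mathcal K$ of the linear map
$$\mathcal T\otimes\mathcal T\to\mathbb R^{d\times d}/\mathcal W,\qquad M\otimes M'\mapsto MM'.$$
By (G4), the matrices $W_\omega$ with $\omega\in\Omega$ are linearly independent. Therefore
$$\mathcal K=\bigoplus_{l>l'}\mathcal V_l\otimes\mathcal V_{l'} .$$

Write $\mathcal V_{\ge l}$ and $\mathcal V_{\le l}$ for the partial sums, so that $\mathcal V_{\ge1}=\mathcal V_{\le L}=\mathcal T$. The others can be computed recursively:

- $\mathcal V_{\ge l+1}$ is the smallest space $\mathcal S$ with $\mathcal K\cap(\mathcal T\otimes\mathcal V_{\ge l})\subseteq\mathcal S\otimes\mathcal T$.
- $\mathcal V_{\le l-1}$ is the smallest space $\mathcal S$ with $\mathcal K\cap(\mathcal V_{\le l}\otimes\mathcal T)\subseteq\mathcal T\otimes\mathcal S$.

With tensors written as $m\times m$ matrices, these are a joint column space and a joint row space. We obtain $\mathcal V_l=\mathcal V_{\ge l}\cap\mathcal V_{\le l}$. Lemma 4.4, applied to each layer, gives $\hat W_a=c_aW_a$.

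**Step 4: Read the attention weights and scores.** On each example, solve the linear system $Y=\sum_\pi\hat W_\pi XF_\pi^\top$ for $\nu\times\nu$ matrices $F_\pi$. By (4) and (G4), it almost surely has a unique solution, in which $F_a=A_a/c_a$. Row sums give $c_a$, and hence $W_a$ and $A_a$. Equation (1) then gives all hidden states, and (9) gives every $\Theta_a$. All linear systems have size $d^{O(D)}$. ∎

## 5 Stability Properties: Noisy Labels

We now show that the method does not depend on exact labels. Consider a causal network in the wide regime. Write $x=(x_1,x_2)$, $u=x_2-x_1$, $z=y_2-y_1$ and $\beta=(\beta_a)_{a\le m}$. A known number $\Lambda\ge2$ bounds the conditioning as follows.

- **(A1) Weights.** $\|\Theta_a\|\le\Lambda$, the singular values of $O$ and $V$ lie in $[1/\Lambda,\Lambda]$, and $\|V_aO_b\|\ge1/\Lambda$ for $a\neq b$.
- **(A2) Smoothing.** $x=\bar x+\xi/\Lambda$, where $\bar x$ has an arbitrary law, possibly discrete, and $\xi$ is an independent standard Gaussian vector.
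- **(A3) Sensitivity.** Let $\mathcal E$ be the set of $x$ with $\|x\|\le\Lambda$ at which the Jacobians of $x\mapsto(u,\beta)$ and $x\mapsto X^l$, for $0\le l<L$, have least singular value at least $1/\Lambda$. Then $\Pr(x\in\mathcal E)\ge1/\Lambda$.
- **(A4) Noise.** Each label entry is observed with independent $N(0,\tau^2)$ noise, where $\tau\le\Lambda$ is known.

**Theorem 5.1 (Stable Recovery).** *Fix $L$. Under (A1)–(A4), there is an algorithm that, with probability at least $1-\delta$, finds every $\ell(a)$ and estimates every $W_a$ and $\Theta_a$ within $\varepsilon$. It uses $\mathrm{poly}(d,\Lambda,1/\varepsilon,1/\delta)$ examples and operations. The degree of the polynomial depends only on $L$.*

*Proof.* The symbol $\mathsf P$ denotes a bound $(d\Lambda/\delta)^C$, where $C$ depends only on $L$ and may change between occurrences. The norm of a polynomial is the Euclidean norm of its coefficients. Let $\eta$ be a sufficiently small inverse-polynomial accuracy, fixed at the end.

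Let $\chi$ be the indicator of $\|x\|\le2\Lambda$. On this ball, the hidden states, $\beta$, and their derivatives up to order $2L+3$ are bounded by $\mathsf P$. Appendix A proves that

$$
\mathbb E\big[\chi\,\beta_a(1-\beta_a)\,g(\Phi(x))^2\big]\ge\|g\|^2/\mathsf P
\tag{11}
$$

for every head $a$, every map $\Phi$ in (A3), and every polynomial $g$ of degree at most $2L+2$.

We use three standard perturbation facts [18].

- **(F1)** If the nonzero eigenvalues of a positive semidefinite matrix are at least $\gamma$, a symmetric estimate with error $\eta<\gamma/4$ determines the projector onto its kernel within $O(\eta/\gamma)$.
- **(F2)** Matrices of equal rank satisfy $\|M^+-\tilde M^+\|\le2\|M^+\|\|\tilde M^+\|\|M-\tilde M\|$.
- **(F3)** Suppose a matrix has an eigenbasis of condition number $\kappa$, and its distinct eigenvalues are at least $\gamma$ apart. A perturbation of size $\eta\le\gamma/(8\kappa)$ moves eigenvalues by at most $\kappa\eta$. It moves the spectral projector of each resulting cluster by $O(\kappa^2\eta/\gamma)$.

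**Step 1: Estimate the relations.** For a polynomial $f(u,z)$ of degree at most two, put
$$\Gamma(f)=\mathbb E[\chi f(u,z)^2],\qquad g_f(u,\beta)=f(u,Z(u,\beta)).$$
The degree of $g_f$ is at most $2L+2$, so (11) gives $\Gamma(f)\ge\|g_f\|^2/\mathsf P$. We next compare $\|g_f\|$ with $\operatorname{dist}(f,\mathcal I_2)$.

Let $u'$ be the component of $u$ in $\ker V$, and let $z'$ be the component of $z-u$ in $(\operatorname{im}O)^\perp$, both in orthonormal bases. With (5), the tuple $(v,w,u',z')$ is a linear coordinate system on $\mathbb R^{2d}$. Indeed, $(w,z')$ determines $z-u$, then $(v,w)$ determines $Vu$, and $u'$ supplies the rest of $u$. The change of coordinates and its inverse have norm at most $\mathsf P$.

Write $f$ in these coordinates, and substitute $w_a=\beta_av_a$ and $z'=0$. Call the result $\tilde f(v,u',\beta)$. The substitution makes $u$ a polynomial $u(v,u',\beta)$ of degree at most two, with coefficients at most $\mathsf P$. Induction on the layers in (2) shows that the substituted point satisfies $z=Z(u,\beta)$. Hence
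$$\tilde f=g_f\big(u(v,u',\beta),\beta\big),\qquad \|\tilde f\|\le\mathsf P\|g_f\| .$$

Every point of the relaxed network has this form, so the kernel of $f\mapsto\tilde f$ is $\mathcal I_2$. In the new coordinates this map sends each monomial to a monomial or to zero. Its nonzero singular values are therefore at least one. Combining these bounds gives
$$\Gamma(f)\ge\operatorname{dist}(f,\mathcal I_2)^2/\mathsf P,$$
and $\Gamma$ vanishes on $\mathcal I_2$.

The entries of $\Gamma$ are expectations of $\chi$ times monomials of degree at most four. The noise in $z$ is $N(0,2\tau^2I)$. Replace each power of a noisy coordinate by the monic Hermite polynomial of that degree for variance $2\tau^2$. This gives unbiased estimators with variance at most $\mathsf P$. By Chebyshev's inequality and (F1), $\mathsf P/\eta^2$ examples determine the projector onto $\mathcal I_2$ within $\mathsf P\eta$, except with probability $\delta/4$.

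**Step 2: Estimate the span of the value matrices.** For an orthonormal basis $(f_i)$ of $\mathcal I_2$, define
$$\Gamma'(M)=\sum_i\big\|\tfrac d{dt}f_i(u,u+tMu)|_{t=0}\big\|^2 .$$
This form depends linearly on the projector onto $\mathcal I_2$, so it is known within $\mathsf P\eta$. Its kernel is $\mathcal T_2$.

The relations (6) have norm at most $\mathsf P$, so their derivatives have norm at most $\mathsf P\sqrt{\Gamma'(M)}$. By Lemma 4.3, a bound of the same form holds for $\|(I-OR)M\|$ and for each $\operatorname{dist}(R_aM,\mathbb RV_a)$. Thus $\mathcal T_2=\operatorname{span}\{W_a\}$ and $\Gamma'(M)\ge\operatorname{dist}(M,\mathcal T_2)^2/\mathsf P$. By (F1), we obtain the projector onto $\mathcal T_2$ within $\mathsf P\eta$.

**Step 3: Split and order the heads.** In Lemma 4.4, take $M$ and $M'$ to be the projections onto $\mathcal T_2$ of independent standard Gaussian matrices. By (A1), the covariance of $c$ and of $c'$ lies between $I/\mathsf P$ and $\mathsf PI$. Except with probability $\delta/4$, the following hold:

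- The two Gaussian matrices have norm at most $\mathsf P$.
- All $|c_a|$ and $|c'_a|$ lie in $[1/\mathsf P,\mathsf P]$.
- The ratios $c_a/c'_a$ are at least $1/\mathsf P$ apart. (Given $c'$, each difference is Gaussian with variance at least $1/\mathsf P$.)

Truncate the estimate of $M'$ to rank $mr$. Facts (F2) and (F3) then give $\Pi_a$ and $\hat W_a$ within $\mathsf P\eta$.

For the test (7), use the statistic $\sum_i\|f_i(u,Gu)\|^2$, which is known within $\mathsf P\eta$. It is zero if $\ell(a)>\ell(b)$. Otherwise it is at least $1/\mathsf P$, by Lemma 4.3 and the bound
$$\operatorname{dist}(V_aO_bV_b,\mathbb RV_a)\ge\|V_aO_b\|/\Lambda\ge\Lambda^{-2}.$$
Thresholding therefore finds the layers exactly.

**Step 4: Estimate the value matrices.** The first token attends only to itself, so $x_1^l=G_lx_1$ for fixed matrices $G_l$. By (11), $\mathbb E[\chi x_1x_1^\top]\succeq I/\mathsf P$. Least squares on the examples with $\chi=1$ gives $G_L$ within $\mathsf P\eta$, except with probability $\delta/4$.

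For $l<L$, the matrix $[G_l\ \ 0]$ is a row block of the Jacobian of $X^l$. Hence $\|G_l^{-1}\|\le\Lambda$ by (A3). Equation (8) gives
$$G_l=I+\sum_{\ell(a)\le l}\Pi_a(G_L-I),\qquad W_a=\Pi_a(G_L-I)\,G_{\ell(a)-1}^{-1}.$$
So each $W_a$ is known within $\mathsf P\eta$.

**Step 5: Estimate the score matrices.** Proceed through the layers in order. For a head $a$ in layer $l$, put $p=W_aU^{l-1}$ and $\phi=\phi^{l-1}$. Then $\Pi_a(z-u)=\beta_ap$, and $\beta_a$ is the sigmoid of $\langle\Theta_a,\phi\rangle$. Consider the convex function
$$
\mathcal L(\Theta)=\mathbb E\,\chi\Big[\|p\|^2\log\big(1+e^{\langle\Theta,\phi\rangle}\big)-\langle p,\Pi_a(z-u)\rangle\langle\Theta,\phi\rangle\Big].
$$
Its gradient vanishes at $\Theta_a$. Its second derivative there in direction $M$ is
$$\mathbb E\big[\chi\beta_a(1-\beta_a)\|p\|^2\langle M,\phi\rangle^2\big].$$

This is at least $\|M\|_F^2/\mathsf P$. To see it, apply (11) with $\Phi=X^{l-1}$ and $g=p_i\langle M,\phi\rangle$, where $i$ indexes the largest row of $W_a$. We use here that homogeneous polynomials of bounded degree satisfy $\|g_1g_2\|\ge c\|g_1\|\|g_2\|$, with $c>0$ depending only on the degrees [19].

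Form the empirical version of $\mathcal L$ on $\mathsf P/\eta^2$ fresh examples. Use the noisy $z$, the estimates of $\Pi_a$ and $W_a$, and hidden states computed with the estimated earlier layers. The result is still convex, and the noise enters it linearly. If the earlier estimates have error $\mathsf P\eta$, then its gradient and Hessian at $\Theta_a$ have error $\mathsf P\eta$, except with probability $\delta/(4m)$.

Its third derivatives are at most $\mathsf P$. It is therefore $1/\mathsf P$-strongly convex on a ball of radius $1/\mathsf P$ around $\Theta_a$. By convexity, every $\eta^2$-approximate minimizer over $\|\Theta\|_F\le d\Lambda$ lies within $\mathsf P\eta$ of $\Theta_a$. Projected gradient descent finds one in polynomial time.

Each layer multiplies the error by at most $\mathsf P$, and $L$ is fixed. Taking $\eta=\min(\varepsilon,1)/\mathsf P$ with a large enough exponent completes the proof. ∎

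**Remark 5.2 (The Sensitivity Condition).** For one layer, the gradient of $\beta_a$ in $x_2$ at fixed $u$ is $\beta_a(1-\beta_a)Q_a^\top K_au$. Suppose the stacked query matrix is well conditioned and the weights are polynomially bounded. Then (A3) asks only that, with inverse-polynomial probability, $x$ is polynomially bounded and every $\|K_au\|$ and $\beta_a(1-\beta_a)$ is at least inverse polynomial. For deep networks (A3) is a hypothesis, and we do not prove a polynomial bound on $\Lambda$ for random weights.

## 6 Verification on a Small Example

The main steps of Theorem 4.5 can be checked by hand. Take a causal network with $d=4$, $r=2$, and one head in each of two layers. Write $u=(p,q)$ with $p,q\in\mathbb R^2$, and let $W_1u=(q,0)$ and $W_2u=(0,p)$. The output difference $z=(p',q')$ satisfies
$$p'=p+\beta_1q,\qquad q'=q+\beta_2p' .$$

**Relations.** Whatever the score matrices are, $\det[q,\,p'-p]=0$ and $\det[p',\,q'-q]=0$. Both identities are quadratic, although $z$ is cubic in $(u,\beta)$.

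**Differentiation.** At $z=u+tMu$, they force the upper half of $Mu$ to be parallel to $q$ and the lower half to be parallel to $p$. Hence $M\in\operatorname{span}\{W_1,W_2\}$.

**Order.** The reversed product gives $(I+W_1)(I+W_2)u=(2p+q,\,p+q)$. The first relation evaluates to $\det[q,p]\not\equiv0$, so the wrong order is rejected.

## 7 Discussion: Scope and Remaining Gaps

For a single causal layer with the usual head dimension, Theorem 4.5 gives an absolute constant in the exponent, where [2] has $O(H^3)$. It also removes the need for a specific input law. Theorems 4.5 and 4.6 carry this distributional freedom to deep networks.

The results do not contain those of [2], which allow full-rank heads and Boolean tokens, and which are polynomial in $n$ without a mask. They are consistent with the lower bounds of [2], which concern worst-case weights on a discrete distribution.

Three further limits should be noted.

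- **Observations.** We use whole output vectors. In the causal case we rely on the first two positions having a joint density, which excludes a fixed start token.
- **Architecture.** Feed-forward blocks and normalization between layers are not covered. The bounded-depth question of [2] is answered here for attention-only networks.
- **Efficiency.** At standard width the exponent grows with the interaction rank, and we prove no noise tolerance. We do not know whether this growth is necessary.

## 8 Conclusion

Low interaction rank limits what attention can represent, and the same limitation makes attention learnable. It places all examples on an algebraic variety that depends only on the value matrices. The equations of that variety can be found under any continuous input law, and they lead by linear algebra to every head of a generic deep network.

## Appendix A: Anti-Concentration under Smoothing

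We prove (11). Let $J=2L+2$, $\|g\|=1$ and $F=g\circ\Phi$.

**A large derivative.** Fix $x_0\in\mathcal E$ and put $y_0=\Phi(x_0)$. Restrict $\Phi$ to the affine space through $x_0$ parallel to the row space of its Jacobian. The inverse function theorem gives a local right inverse $\Psi$ with $\Psi(y_0)=x_0$. Its derivatives at $y_0$ up to order $J$ are polynomials in the inverse Jacobian and the derivatives of $\Phi$, so they are at most $\mathsf P$.

Near $y_0$ we have $g=F\circ\Psi$. Since $\|y_0\|\le\mathsf P$, the chain rule gives
$$
1=\|g\|\le\mathsf P\max_{0\le i\le J}\|\nabla^ig(y_0)\|\le\mathsf P\max_{0\le i\le J}\|\nabla^iF(x_0)\| .
$$

**A large value nearby.** Let $\mathcal G=\{j\in\mathbb Z_{\ge0}^{2d}:\|j\|_1\le J\}$, so that $|\mathcal G|\le(2d+1)^J$. Let $0<t\le1/J$. By Newton interpolation, the coefficients of a polynomial of degree at most $J$ are bounded by $\mathsf Pt^{-J}$ times its largest absolute value on $t\mathcal G$.

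Apply this to the Taylor polynomial of $F$ at $x_0$. Its remainder on the grid is at most $\mathsf Pt^{J+1}$, so
$$1\le\mathsf Pt^{-J}\max_{j\in\mathcal G}|F(x_0+tj)|+\mathsf Pt ,$$
with bounds $\mathsf P$ that do not depend on $t$. Hence, for every $t$ below an inverse-polynomial threshold, some $j\in\mathcal G$ satisfies $|F(x_0+tj)|\ge t^J/\mathsf P$.

Next, (A3) gives $\|\nabla\beta_a(x_0)\|\ge1/\Lambda$. This gradient is $\beta_a(1-\beta_a)$ times the gradient of the logit, whose norm is at most $\mathsf P$. Thus $\beta_a(1-\beta_a)\ge1/\mathsf P$ at $x_0$. After lowering the threshold on $t$, a bound of the same form holds on all of $x_0+t\mathcal G$.

**Removing the shift.** Let $\mathcal E'$ be the set where $\chi=1$ and both of these lower bounds hold. Every $x_0\in\mathcal E$ has a shift $x_0+tj$ in $\mathcal E'$. So one fixed $j\in\mathcal G$ satisfies
$$\Pr(x+tj\in\mathcal E')\ge\frac1{\Lambda|\mathcal G|}.$$
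By (A2), the laws of $x$ and $x+tj$ differ by at most $Jt\Lambda$ in total variation. Choose an inverse-polynomial $t$ below the threshold with $Jt\Lambda\le1/(2\Lambda|\mathcal G|)$. Then $\Pr(x\in\mathcal E')\ge1/(2\Lambda|\mathcal G|)$. Restricting the expectation in (11) to $\mathcal E'$ proves the bound. ∎
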